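# Sharp Error Estimates for Sobolev-Penalized Physics-Informed Neural Networks Approximating the Boltzmann Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdo, Chai, Hu and Yang bounded the error of a physics-informed neural network for the cutoff Boltzmann equation by $\delta\exp(C\Lambda^2)$, where $\delta$ is the size of the residuals and $\Lambda$ is the penalized $H^2$ norm of the network. Under the same hypothesis on the solution, we prove that the error is at most $C(\delta+\delta^2\Lambda)$ whenever $\delta^2\Lambda$ is small. The network may change sign, and its norm may grow almost like $\delta^{-2}$ instead of $|\log\delta|^{1/2}$. The estimate is optimal up to logarithms. For hard potentials and bounded solutions we also identify the logarithm: the worst-case error has exact order $\delta(2+\delta\Lambda)/\log^2(2+\delta\Lambda)$.

## 1. Introduction

The cost of a mesh grows quickly with the dimension, which has made neural networks attractive for PDEs in many variables. Physics-informed neural networks (PINNs) [21] are trained by minimizing the residual of the equation. Kinetic models, with seven independent variables, are a natural application [17].

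For the nonlinear Boltzmann equation, Abdo, Chai, Hu and Yang [1] showed that a residual loss with an $H^2$ penalty controls the error. Their bound contains the exponential of the squared loss divided by the penalty weight, and that weight has to vanish for the loss to vanish. Yang [23] recently pointed out that a small loss does not control this factor. We remove the exponential and determine how weak the penalty can be.

### 1.1. Preliminaries

Let $D=\partial_t+\xi\cdot\nabla_x$. On $[0,T]\times\mathbb T^3\times\mathbb R^3$, with $\mathbb T^3=[-\pi,\pi)^3$, consider
$$Df=Q(f,f)=\iint_{\mathbb R^3\times S^2}q(v,\beta)(f'f'_*-ff_*)\,d\xi_*d\omega .$$
Here $v=|\xi-\xi_*|$, $v\cos\beta=(\xi-\xi_*)\cdot\omega$, $\xi'=\xi-(v\cos\beta)\omega$ and $\xi_*'=\xi_*+(v\cos\beta)\omega$. We assume Grad's cutoff condition
$$0\le q\le q_1(1+v)^\gamma|\cos\beta|,\qquad 0\le\gamma\le1 .$$
We call $q$ a *power law* if $q=v^\gamma q_0(\cos\beta)$ with $0\le q_0(y)\le q_1|y|$ and $\int q_0>0$. Hard spheres are a power law with $\gamma=1$.

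With $M=(2\pi)^{-3/2}\exp(-|\xi|^2/2)$ and $f=M+\sqrt M u$, the equation becomes
$$Du+\nu u=Ku+\Gamma(u,u).\tag{1.1}$$
To describe the operators, put
$$\Gamma^+(\varphi,\psi)=\tfrac12\iint q\sqrt{M_*}\,(\varphi'\psi'_*+\psi'\varphi'_*)\,d\xi_*d\omega,\qquad \nu[\varphi]=\iint q\sqrt{M_*}\,\varphi_*\,d\xi_*d\omega .$$
Then $\Gamma(\varphi,\varphi)=\Gamma^+(\varphi,\varphi)-\varphi\,\nu[\varphi]$, $\nu=\nu[\sqrt M]$ and $K\varphi=2\Gamma^+(\sqrt M,\varphi)-\sqrt M\nu[\varphi]$. Thus (1.1) says that $DF=\Gamma(F,F)$ for $F=\sqrt M+u$.

Write $\langle\xi\rangle=1+|\xi|$. Throughout, $u$ solves (1.1) along almost every characteristic and satisfies the hypothesis of [1, Theorem 4.1]:
$$\langle\xi\rangle^{\gamma/2}u\in L^\infty_{t,x}L^2_\xi .\tag{1.2}$$
To track the dependence on the velocity truncation, we sometimes assume
$$f\ge0,\qquad \langle\xi\rangle^{\gamma}u\in L^\infty_{t,x}L^2_\xi .\tag{1.3}$$

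Let $Q_R$ be the cube of diameter $R\ge1$ centered at $0$, let $\chi$ be its indicator, and let $\Omega=[0,T]\times\mathbb T^3\times Q_R$. Constants may depend on $T$, $q$ and the assumed bounds on $u$, but never on the network or the penalty weight. Under (1.3), $C$ is independent of $R$, and $C_R\le CR^k$ with an absolute exponent $k$. Under (1.2) alone, both may depend on $R$.

### 1.2. PINNs for the Boltzmann equation

For a tanh network $u_\theta$, the PDE and initial residuals are
$$\mathcal R_i=Du_\theta+\nu u_\theta-K(\chi u_\theta)-\Gamma(\chi u_\theta,\chi u_\theta),\qquad \mathcal R_t=(u_\theta-u)|_{t=0}.$$
The boundary residual $\mathcal R_b$ is the jump of $u_\theta$ between opposite faces of $[-\pi,\pi]^3$. Each is measured in $L^2$ of its domain, with $\xi\in Q_R$. Let
$$h(t,\xi)=\|u_\theta(t,\cdot,\xi)\|_{H^2((-\pi,\pi)^3)},\qquad \tau_R=\|(1-\chi)u\|_{L^2_{t,x,\xi}},$$
and write $\|h\|$ for the norm in $L^2([0,T]\times Q_R)$. The generalization error and the total error are
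$$\mathcal E_G^2=\|\mathcal R_i\|^2+\|\mathcal R_t\|^2+R^2\|\mathcal R_b\|^2+\lambda\|h\|^2,\qquad \mathcal E=\|u_\theta-u\|_{L^2(\Omega)} .$$
We record the residuals and the penalized norm separately:
$$\delta=\|\mathcal R_i\|+\|\mathcal R_t\|+R\|\mathcal R_b\|+\tau_R,\qquad \Lambda=1+\|h\| .$$

This loss differs from that of [1] in two ways. First, the penalty there is larger, since it includes $\xi$-derivatives and a factor $(1+R)^\gamma$. Our upper bounds on $\mathcal E$ therefore apply to it, and we prove the lower bounds for it. Second, the boundary term in [1] is quartic in the jump. This makes no difference for periodic networks, which is the case in which the energy identity of [1] holds as written.

### 1.3. Main results

Fix $R$ and suppose $\mathcal E_G+\tau_R\le\varepsilon$. Theorem 4.1 of [1], in the form given in [23, (2.9)], yields
$$\mathcal E\le C\varepsilon\exp(C\varepsilon^2/\lambda).\tag{1.4}$$
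Its proof gives the bound $C\delta\exp(C\Lambda^2)$. In Theorem 4.1 below we prove
$$\sup_{t\le T}\|(u_\theta-u)(t)\|_{L^2(\mathbb T^3\times Q_R)}\le C\delta+C_R\,\delta^2\Lambda\qquad\text{whenever }C_R\,\delta^2\Lambda\le1 .$$
Since $\delta\le2\varepsilon$ and $\Lambda\le1+\varepsilon\lambda^{-1/2}$, every network satisfies
$$\min\{1,\mathcal E\}\le C_R\big(\varepsilon+\varepsilon^3\lambda^{-1/2}\big).$$
Theorem 5.1 shows that this is optimal up to logarithms. For $\lambda=\varepsilon^m$ and $\varepsilon\to0$, the results compare as follows.

| Range | Bound (1.4) | This paper |
|---|---|---|
| $m\le2$ | $O(\varepsilon)$ | $O(\varepsilon)$ |
| $2<m\le4$ | diverges | $O(\varepsilon)$ |
| $4<m<6$ | diverges | $O(\varepsilon^{3-m/2})$, attained up to logarithms |
| $m>6$ | diverges | the error need not tend to zero |

For power laws with $\gamma>0$ and bounded $u$, our upper and lower bounds agree up to a constant. As an application, near-minimizers of the loss converge at an algebraic rate for solutions with only $s>2/3$ spatial derivatives (Theorem 3.1 and Corollary 4.2).

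### 1.4. Related literature

To our knowledge, (1.4) is the best previous bound for this loss. Wan and Liu [22] analyze networks for the linearized Boltzmann equation. Ko, Son, Cho and Lee [19] prove weighted stability for the BGK model, assuming bounds on the approximation. Sobolev regularization of PINNs is studied in a general framework in [11].

Our lower bound adapts a construction of Chen and Holmer [7], in which tubes through a point damp a concentrated core. See [6, 9] for hard spheres. We reverse the sign of the tubes, so that the core grows. The $L^3_x\times L^6_x$ splitting of the loss term also appears in [7].

For nonnegative solutions, the loss term has a favorable sign, and the gain term can be estimated separately [8]. A network has no such sign. Our main step is to show that the loss term amplifies the error only on a thin set of characteristics, and to recover the error on that set from its complement by means of the penalty.

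### 1.5. Organization of the paper

Section 2 contains the collision and transport estimates. Sections 3 and 4 treat the generalization error and the total error. Section 5 proves sharpness, and Section 6 concludes.

## 2. Local Estimates for the Collision and Transport Operators

In mixed norms the last variable is integrated first. We write $\|\cdot\|_p$ for the norm of $L^p_\xi$. In this section, time norms are taken over $[0,t_0]$ for an arbitrary $t_0\le T$.

For $\alpha\in\{0,1\}$, set
$$\mathcal G_\alpha(\varphi,\psi)=\iint v^\alpha|\cos\beta|\,\varphi'\psi'_*\,d\xi_*d\omega .$$
Under the measure $|\cos\beta|\,d\omega$, the point $\xi'$ is uniformly distributed on the sphere with diameter $[\xi,\xi_*]$, and $\xi'_*$ is its antipode. Hence $\mathcal G_\alpha$ is symmetric. We always have $|\Gamma^+(\varphi,\psi)|\le C(\mathcal G_0+\mathcal G_1)(|\varphi|,|\psi|)$. If both functions are supported in $Q_R$, then $|\Gamma^+(\varphi,\psi)|\le C_R\,\mathcal G_0(|\varphi|,|\psi|)$.

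The next bounds are of a classical type; see [2], and [20] for the link with the Radon transform.

**Lemma 2.1.** *We have*
$$\|\Gamma^+(\varphi,\psi)\|_2\le C\|\varphi\|_2\|\psi\|_2,\qquad |\nu[\varphi]|\le C\langle\xi\rangle^\gamma\min\{\|\varphi\|_1,\|\varphi\|_2\},\tag{2.1}$$
$$\|\mathcal G_0(\varphi,\psi)\|_2\le C\|\varphi\|_1\|\psi\|_2,\qquad \|\mathcal G_1(\varphi,\psi)\|_2\le C\|\varphi\|_1\|\psi\|_{6/5}.\tag{2.2}$$

*Proof.* The bound on $\nu[\varphi]$ is immediate. For $\Gamma^+$, apply Cauchy–Schwarz with the finite measure $\sqrt{M_*}|\cos\beta|\,d\xi_*d\omega$, then exchange pre- and post-collisional velocities:
$$\|\Gamma^+(\varphi,\psi)\|_2^2\le C\iint(\varphi^2\psi_*^2+\psi^2\varphi_*^2)(1+v)^2\int\sqrt{M(\xi'_*)}\,|\cos\beta|\,d\omega\,d\xi_*d\xi .$$
The mean of $\sqrt M$ over any sphere of diameter $v$ is at most $C(1+v)^{-2}$. This proves (2.1).

For (2.2), let $\varphi,\psi,\phi\ge0$ and $\psi_\xi(z)=|z|^{\alpha-1}\psi(\xi+z)$. The same exchange gives
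$$\int\mathcal G_\alpha(\varphi,\psi)\phi\,d\xi=\int\varphi(\xi)\int_{S^2}\int_{\mathbb R}|y|\,\phi(\xi+y\omega)\Big(\int_{z\cdot\omega=y}\psi_\xi\Big)dy\,d\omega\,d\xi .$$
By Cauchy–Schwarz and the Fourier slice theorem, the integral in $(y,\omega)$ is at most $C\|\phi\|_2\|\psi_\xi\|_{\dot H^{-1}}$. The last norm is bounded by $C\|\psi\|_2$ for $\alpha=0$, by Hardy's inequality. It is bounded by $C\|\psi\|_{6/5}$ for $\alpha=1$, by Sobolev's inequality. ∎

For functions with $\xi\in Q_R$, write
$$G^\flat(t,x,\xi)=G(x-t\xi,\xi),\qquad z^\sharp(t,x,\xi)=z(t,x+t\xi,\xi),\qquad \|z\|_Y=\|z\|_{L^2_tL^3_xL^1_\xi}.$$
All cubes are parallel to the axes.

**Lemma 2.2.** *(i) If $G$ is supported in velocities belonging to a cube of side $w$, then $\|G^\flat\|_Y\le C_Rw\|G\|_{L^2}$.*

*(ii) The function $X\rho(x,\xi)=\int_0^{t_0}\rho(t,x+t\xi)\,dt$ satisfies*
$$\sup_\xi\|X\rho\|_{L^3_x}+\|X\rho\|_{L^6(\mathbb T^3\times Q_R)}\le C_R\|\rho\|_{L^2_tL^3_x}.$$

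*Proof.* Part (i) is velocity averaging [13]. We may assume $G\ge0$. The Fourier coefficients of $\rho=\int G^\flat d\xi$ are $\hat\rho(t,k)=\int\exp(-itk\cdot\xi)\hat G(k,\xi)\,d\xi$. For $k\ne0$, use Plancherel in $t$ and Cauchy–Schwarz on the planes orthogonal to $k$:
$$\int_{\mathbb R}|\hat\rho(t,k)|^2dt\le Cw^2|k|^{-1}\|\hat G(k,\cdot)\|_2^2 .$$
Also $|\hat\rho(t,0)|^2\le Rw^2\|\hat G(0,\cdot)\|_2^2$. The embedding $H^{1/2}(\mathbb T^3)\subset L^3$ gives (i).

The first bound in (ii) is Minkowski's inequality. For the second we use the kinetic Strichartz estimate
$$\|X\rho\|_{L^6(\mathbb R^6)}\le C\|\rho\|_{L^2(\mathbb R;L^3(\mathbb R^3))};$$
see [18], or [3, (3.1)] with $d=3$ and $\sigma=3/2$. Apply it to the periodic extension of $\rho$, restricted to $0\le t\le t_0$ and $|x|\le CR$. ∎

Motivated by (i), define
$$\|z\|_Z=\inf\Big\{\|b\|_{L^1_\xi L^2_tL^3_x}+\sum_{n\ge1}w_n\|G_n\|_{L^2}\ :\ |z|\le b+\sum_{n\ge1}G_n^\flat\Big\},\tag{2.3}$$
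where $b,G_n\ge0$ and $G_n$ is supported in velocities belonging to a cube $I_n$ of side $w_n$. This quantity is monotone and subadditive. By Lemma 2.2 and Minkowski's inequality,
$$\|z\|_Y\le C_R\|z\|_Z,\qquad \|G^\flat\|_Z\le R\|G\|_{L^2}.$$

Let $\mathcal M$ be the periodic Hardy–Littlewood maximal operator in $x$. Put $u^*=\mathcal Mu$ and $u^{**}=\mathcal Mu^*$, so that $|u|\le u^*\le u^{**}$. The Fefferman–Stein inequality [12] states that $\mathcal M$ is bounded on $L^p_xL^2_\xi$ for $1<p<\infty$. Hence
$$\|u^{**}\|_{L^\infty_tL^{12}_xL^2_\xi}\le C.\tag{2.4}$$

Divide $[-\pi,\pi)^3$ into $8^j$ equal cubes, and let $S_j(x)$ be the one containing $x$. Let $P_j$ be the $L^2_x$ projection onto functions that are affine on each cube. Then
$$|P_j\varphi(x)|\le\frac{C}{|S_j(x)|}\int_{S_j(x)}|\varphi|,\qquad |\varphi-P_j\varphi|(x)\le C\int_{S_j(x)}\frac{|\nabla^2\varphi(y)|}{|x-y|}\,dy.\tag{2.5}$$
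The second bound holds for the averaged Taylor polynomial [4, Chapter 4]. It transfers to $P_j$ by the first bound, because $P_j$ fixes affine functions. By Minkowski's inequality, both bounds remain true with $L^p_\xi$ norms in place of absolute values.

From now on, $e=\chi(u_\theta-u)$. The next lemma recovers $e$ on a thin set from its values elsewhere.

**Lemma 2.3.** *There are absolute constants $m_0>0$ and $C_0\ge1$ with the following property. Let $B\subset\mathbb T^3\times Q_R$, and suppose that $m(\xi)=|\{x:(x,\xi)\in B\}|\le m_0$ for all $\xi$. If $G\ge0$ and $|e^\sharp(t)|\le G$ outside $B$, then at time $t$*
$$|e|\le C_0(\mathcal MG)^\flat+C_0\big(u^*+m^{1/6}h\big)1_B^\flat .$$

*Proof.* Fix $\xi$ with $m=m(\xi)>0$, and let $B'=\{x:(x-t\xi,\xi)\in B\}$. Only $x\in B'$ needs attention.

Affine functions satisfy $\sup_S|p|\le C_*|S|^{-1}\int_S|p|$ on every cube $S$. For small $m_0$, we can choose $j\ge0$ such that $S=S_j(x)$ has $2C_*m\le|S|<16C_*m$. The contribution of $S\cap B'$ can then be absorbed, giving
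$$\sup_S|p|\le2C_*|S|^{-1}\int_{S\setminus B'}|p| .$$
Take $p=P_ju_\theta$. By (2.5), $|u_\theta-p|\le Cm^{1/6}h$ on $S$. Thus $|p|\le G^\flat+|u|+Cm^{1/6}h$ on $S\setminus B'$. The claim follows from $|e|\le|u|+|p|+|u_\theta-p|$, since $\mathcal M$ commutes with translations. ∎

Since $u$ has no assumed smoothness, we separate the part of $e$ that is large compared with $u$:
$$\bar e=(|e|-C_0u^*)_+,\qquad g=|e|\,1_{\{|e|>C_1u^{**}\}} .$$
The absolute constant $C_1\ge2C_0$ is fixed in the next proof. Note that $g\le2\bar e$ and $\bar e\le|u_\theta|$.

**Lemma 2.4.** *For every measurable $I\subset Q_R$,*
$$\|g1_I\|_{L^2_tL^6_xL^{6/5}_\xi}\le C\|\bar e1_I\|_Y^{2/3}\|h1_I\|_{L^2_{t,\xi}}^{1/3}.$$

*Proof.* Fix $t$. For $j\ge0$, let $a_j$ be the mean of $\bar e$ over $S_j(x)$, and let $d_j=|u_\theta-P_ju_\theta|$. Put $a_{-1}=0$ and $d_{-1}=|u_\theta|$. On $Q_R$ we have
$$e=(u_\theta-P_ju_\theta)+P_je+(P_ju-u).\tag{2.6}$$
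Therefore $|e|\le d_j+Ca_j+Cu^{**}$ for all $j\ge-1$. For large $C_1$, this implies $g\le2d_j+2Ca_j$.

At a point where $g>0$, take the first $j$ with $d_j<g/4$. It exists because $d_j\to0$, and it is nonnegative. For this index, $d_{j-1}\ge g/4$ and $a_j\ge g/(4C)$. Consequently,
$$g\le C\sum_{j\ge0}a_j^{2/3}d_{j-1}^{1/3}.$$

Let $\rho=\|\bar e1_I\|_1$ and $H=\sum_{|\alpha|\le2}\|1_I\partial_x^\alpha u_\theta\|_2$, and set
$$\Xi=\|\rho\|_{L^3_x}^{2/3}\|H\|_{L^2_x}^{1/3},\qquad\Phi=(\mathcal M\rho)^{2/3}(\mathcal MH)^{1/3}.$$
By the definition of $a_j$ and (2.5),
$$\|a_j1_I\|_1\le C\min\{2^j\|\rho\|_{L^3_x},\mathcal M\rho\},\qquad \|d_{j-1}1_I\|_2\le C\min\{2^{-j/2}\|H\|_{L^2_x},4^{-j}\mathcal MH\}.$$
Hölder's inequality and Hedberg's summation argument [14] give
$$\|g1_I\|_{6/5}\le C\sum_{j\ge0}\min\{2^{j/2}\Xi,\,2^{-2j/3}\Phi\}\le C\,\Xi^{4/7}\Phi^{3/7}.$$
Since $\|\Phi\|_{L^{18/7}_x}\le C\Xi$, the right side has $L^6_x$ norm at most $C\Xi$. Hölder's inequality in $t$ finishes the proof. ∎

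**Proposition 2.5 (Local estimate for the gain term).** *Let $W_g=\chi\int_0^{t_0}\mathcal G_0(g,g)^\sharp dt$. Then*
$$\|(\mathcal MW_g)^\flat\|_Z\le C_R\|\bar e\|_Z^{5/3}\Lambda^{1/3}.$$

*Proof.* **Step 1. A measure on velocities.** Take a majorant of $\bar e$ as in (2.3). Put
$$\alpha_0=\|b\|_{L^1_\xi L^2_tL^3_x},\qquad \alpha_n=w_n\|G_n\|_{L^2},\qquad A_0=\sum_{n\ge0}\alpha_n .$$
Discarding zero terms, define the probability measures
$$\mu_0(I)=\alpha_0^{-1}\|b1_I\|_{L^1_\xi L^2_tL^3_x},\qquad\mu_n(I)=\|G_n1_I\|_{L^2}^2/\|G_n\|_{L^2}^2 .$$
For a cube $I$ of side $w_I$, Lemma 2.2(i) gives
$$\|\bar e1_I\|_Y\le\alpha_0\mu_0(I)+C_R\sum_{n\ge1}\alpha_n\min\{1,w_I/w_n\}\,\mu_n(I)^{1/2}.\tag{2.7}$$
The measure
$$\sigma(I)=A_0^{-1}\sum_{n\ge0}\alpha_n\mu_n(I)+\Lambda^{-2}\|h1_{I\cap Q_R}\|_{L^2_{t,\xi}}^2$$
has mass at most $2$. By Cauchy–Schwarz, (2.7) is at most $C_RA_0\sigma(I)^{1/2}$. Lemma 2.4 then yields
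$$\|g1_I\|_{L^2_tL^6_xL^{6/5}_\xi}\le C_RA_0^{2/3}\Lambda^{1/3}\sigma(I)^{1/2}.\tag{2.8}$$

**Step 2. Decomposition by relative velocity.** There are finitely many dyadic grids in $\mathbb R^3$ such that every cube lies in a cube of comparable side from one of them (the one-third trick; see [16]). Let $\hat I$ denote the parent of a dyadic cube $I$. Call $I$ *light* if $\sigma(I)\le\sigma(\hat I)/2$.

Given $\xi'\ne\xi'_*$, in one of the grids the smallest cube containing both points has side at most $C|\xi'-\xi'_*|=Cv$. The points lie in different children of that cube, and at least one of these two children is light. By the symmetry of $\mathcal G_1$,
$$\mathcal G_0(g,g)\le C\sum_{I\text{ light}}w_I^{-1}\mathcal G_1(g1_I,g1_{\hat I}),$$
where the sum runs over all the grids.

The term indexed by $I$ is supported in a velocity cube of side $Cw_I$. Integration along characteristics and $\mathcal M$ both preserve this support. By (2.3), the $L^2$ bound for $\mathcal M$, (2.2) and (2.8),
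$$\|(\mathcal MW_g)^\flat\|_Z\le C\sum_{I\text{ light}}\|\mathcal G_1(g1_I,g1_{\hat I})\|_{L^1_tL^2_{x,\xi}}\le C_RA_0^{2/3}\Lambda^{1/3}\sum_{I\text{ light}}\|\bar e1_I\|_Y\,\sigma(\hat I)^{1/2}.$$

**Step 3. Summation.** Fix one grid. If $J\subsetneq I$ and $I$ is light, then $\sigma(\hat J)\le\sigma(\hat I)/2$. Hence, for every $\xi$,
$$\sum_{I\text{ light},\ I\ni\xi}\sigma(\hat I)^{1/2}\le C.\tag{2.9}$$
Insert (2.7) into the last sum of Step 2. Integrating (2.9) against $\mu_0$ bounds the term $n=0$ by $C\alpha_0$.

Now let $n\ge1$. A cube with $w_I>w_n$ that meets $I_n$ contains a vertex of $I_n$. By (2.9), these cubes contribute at most $C_R\alpha_n$. At each dyadic scale $w\le w_n$, Cauchy–Schwarz gives
$$\sum_{w_I=w}\mu_n(I)^{1/2}\sigma(\hat I)^{1/2}\le4,$$
and the factors $w/w_n$ sum to at most $2$. The whole sum is therefore at most $C_RA_0$. Taking the infimum over majorants proves the claim. ∎

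## 3. Generalization Error Estimates

Put $F_R=\sqrt M+\chi u$ and $u^c=(1-\chi)u$. On $\Omega$, the truncation defect is
$$r_R=\Gamma(F,F)-\Gamma(F_R,F_R)=\Gamma^+(F+F_R,u^c)-F_R\,\nu[u^c].$$
By (2.1),
$$\|r_R\|_{L^2(\Omega)}\le C\tau_R.\tag{3.1}$$

**Theorem 3.1.** *Let $0<s\le2$. Suppose that $u$ is bounded and that $\sup_{0\le t\le T}\|u(t)\|_{L^2_\xi H^s_x}<\infty$. Then, for $0<\lambda\le1$, the infimum over all tanh networks satisfies*
$$\inf_\theta\mathcal E_G\le C_R\lambda^{s/4}+C\tau_R .$$

*Proof.* Let $u_\ell=u*\varrho_\ell$, where $\varrho_\ell$ is an even nonnegative mollifier in $x$ at scale $\ell=\lambda^{1/4}$. Its initial residual is $O(\ell^s)$, its boundary residual vanishes, and its penalized norm is $O(\ell^{s-2})$. As in the commutator identity of [10], its PDE residual equals
$$r_R*\varrho_\ell+\int\varrho_\ell(y)\,\Gamma(d_y,d_y)\,dy,\qquad d_y=\chi\big(u(t,x-y,\xi)-u_\ell\big).$$
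The Gagliardo–Nirenberg inequality $\|\varphi\|_{W^{s/2,4}}^2\le C\|\varphi\|_{L^\infty}\|\varphi\|_{H^s}$ from [5] gives $\|d_y\|_{L^4(\Omega)}^2\le C\ell^s$ for $|y|\le\ell$. By (2.1) and (3.1), the loss of $u_\ell$ obeys the claimed bound.

By (2.1) and the trace theorem, the loss is continuous in the norm
$$\|\varphi\|_{L^4(\Omega)}+\|\partial_t\varphi\|_{L^2(\Omega)}+\|\varphi\|_{L^2_{t,\xi}H^2_x}.$$
This norm is finite for $u_\ell$ by (1.1). Reflection and mollification in $(t,\xi)$ approximate $u_\ell$ in it by smooth functions. Finally, tanh networks are dense in $C^2$ on compact boxes [15]. ∎

## 4. Total Error Estimates

**Theorem 4.1.** *Let $u$ satisfy (1.2). There are constants $C$ and $C_R$, as described in Section 1.1, such that every network with $C_R\delta^2\Lambda\le1$ satisfies*
$$\sup_{t\le T}\|(u_\theta-u)(t)\|_{L^2(\mathbb T^3\times Q_R)}\le C\delta+C_R\,\delta^2\Lambda,\tag{4.1}$$
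$$\|\chi(u_\theta-u)\|_{L^2_tL^3_xL^1_\xi}\le C_R\,\delta.\tag{4.2}$$
*If, in addition, $q$ is a power law with $\gamma>0$ and $u$ is bounded, then*
$$\mathcal E\le C_R\,\frac{\delta N}{\log^2N},\qquad N=2+\delta\Lambda.\tag{4.3}$$

By (4.2), the errors in the truncated velocity moments are linear in the residual throughout this range.

*Proof.* We use $\delta$ only as an upper bound for the residuals and the tail, so we may assume $\delta>0$.

**Step 1. The error along characteristics.** On $\Omega$ we have $\mathcal R_i=Du_\theta-\Gamma(F_R+e,F_R+e)$. Hence, away from the faces of the box,
$$De+(\nu[F_R]+\nu[e])\,e=\mathcal Le+\Gamma^+(e,e)+\mathcal R_i-r_R,$$
where $\mathcal L\varphi=2\Gamma^+(F_R,\varphi)-F_R\,\nu[\varphi]$. Lemma 2.1 gives
$$\|\chi\mathcal L\varphi\|_2\le\min\{C\|\varphi\|_2,\ C_R\|\varphi\|_1\}.\tag{4.4}$$
Under (1.3), $F_R\ge0$ and so $\nu[F_R]\ge0$. Under (1.2), $\nu[F_R]$ is bounded on $\Omega$. In both cases, $\nu[F_R]\ge-C$.

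Let $\mathcal J(x,\xi)$ be the sum of the absolute jumps of $e^\sharp$ during $[0,T]$. A characteristic crosses the faces at most $CR$ times, and the flux factor $|\xi_i|$ at a face is at most $R$. Thus $\|\mathcal J\|_{L^2}\le CR\|\mathcal R_b\|$. Define
$$\Psi_t=|\mathcal R_t|+\mathcal J+\int_0^T|\mathcal R_i-r_R|^\sharp dt'+\int_0^t|\mathcal Le|^\sharp dt' .$$
By (3.1), $\|\Psi_0\|_{L^2}\le C\delta$.

Fix $t_0\le T$. For $\xi\in Q_R$, put
$$V=\int_0^{t_0}|\nu[e]|^\sharp dt,\qquad W=\int_0^{t_0}|\Gamma^+(e,e)|^\sharp dt .$$
We may treat $e\,\nu[e]$ either as a source or through the integrating factor. For $t\le t_0$, this gives the two bounds
$$|e^\sharp(t)|\le C\Psi_t+C\int_0^t|\Gamma(e,e)|^\sharp dt',\tag{4.5}$$
$$|e^\sharp(t)|\le C\exp(V)\,(\Psi_t+W).\tag{4.6}$$
With norms taken over $[0,t_0]$, let
$$A=A(t_0)=\|\bar e\|_Z+\|e\|_Y,\qquad E=\sup_{t\le t_0}\|e(t)\|_{L^2},\qquad\eta=(\delta+A^2\Lambda)^{1/5}.$$
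These quantities are finite. In Steps 2–4 we assume $\eta\le1/C_R$ for a sufficiently large $C_R$.

**Step 2. Estimation of $E$.** Following (2.6), write $e=e_1+e_2$ with $e_2=\chi(P_ju-u)$. By (2.5) and Young's convolution inequality,
$$\|\langle\xi\rangle^\gamma e_2\|_{L^\infty_{t,x}L^2_\xi}\le C,\qquad\|e_1\|_{L^2_tL^6_xL^2_\xi}\le C(2^jE+2^{-j}\Lambda)\le C(E+\sqrt{E\Lambda}).\tag{4.7}$$
The last inequality holds for a suitable $j\ge0$; the case $E=0$ is trivial. Lemma 2.1 gives
$$\|\Gamma(e,e)\|_2\le C_R\|e\|_1\|e_1\|_2+C\|e\|_2 .$$
Apply Hölder's and Gronwall's inequalities to (4.5). We obtain $E\le C\delta+C_RA(E+\sqrt{E\Lambda})$. Since $A$ is small,
$$E\le C\delta+C_RA^2\Lambda.\tag{4.8}$$

**Step 3. Estimation of the gain term.** Let $g_0=|e|-g$, so that $0\le g_0\le\min\{|e|,C_1u^{**}\}$. Interpolating between $L^2_x$ and $L^{12}_x$, and using (2.4) and (4.8), gives
$$\|g_0\|_{L^2_tL^6_xL^2_\xi}\le CE^{1/5}\le C_R\eta .$$
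Moreover,
$$|\Gamma^+(e,e)|\le C_R\big(\mathcal G_0(g,g)+\mathcal G_0(|e|,g_0)\big).$$
Proposition 2.5 applies to the first term. By (2.2), the second has $L^1_tL^2_{x,\xi}$ norm at most $C_RA\eta$. Therefore
$$\|(\mathcal MW)^\flat\|_Z\le C_RA\eta.\tag{4.9}$$

**Step 4. Estimation of the loss term.** Let $B=\{V>1\}$, and let $m(\xi)$ be the measure of its section at $\xi$. Since $|\nu[e]|\le C_R\|e\|_1$, Lemma 2.2(ii) gives
$$\sup_\xi m\le C_RA^3\le m_0,\qquad|B|\le C_RA^6 .$$
By (4.6) and Lemma 2.3, for $t\le t_0$,
$$|e|\le C(\mathcal M\Psi_t)^\flat+z+C_0u^*1_B^\flat,\qquad z=C(\mathcal MW)^\flat+C_0m^{1/6}h1_B^\flat.\tag{4.10}$$
The two terms supported on $B$ satisfy
$$\|m^{1/6}h1_B^\flat\|_{L^1_\xi L^2_tL^3_x}=\int_{Q_R}m^{1/2}\|h\|_{L^2_t}\,d\xi\le|B|^{1/2}\Lambda\le C_RA^3\Lambda,$$
$$\|u^*1_B^\flat\|_Y\le C\|u^*\|_{L^\infty_tL^{12}_xL^2_\xi}\|1_B^\flat\|_{L^\infty_tL^4_xL^2_\xi}\le C_R|B|^{1/4}\le C_RA^{3/2}.$$
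Combining these with (4.9), and using $\Lambda\ge1$, we get
$$\|z\|_Z+\|u^*1_B^\flat\|_Y\le C_RA\eta .$$

Split $e$ into a part dominated by the first term of (4.10) and a part dominated by the other two. Apply the $L^2$ bound in (4.4) to the first part and the $L^1$ bound to the second:
$$\|\Psi_t\|_{L^2}\le C\delta+C\int_0^t\|\Psi_{t'}\|_{L^2}\,dt'+C_RA\eta .$$
Thus $\|\Psi_{t_0}\|_{L^2}\le C\delta+C_RA\eta$. Now (4.10) bounds $\|e\|_Y$, and it also gives $\bar e\le C(\mathcal M\Psi_{t_0})^\flat+z$. Hence $A\le C_R(\delta+A\eta)$. Absorbing the last term, we conclude that for a fixed constant $C_R^*$ of the same type,
$$\delta+A^2\Lambda\le1/C_R^*\quad\Longrightarrow\quad A\le C_R^*\delta.\tag{4.11}$$

**Step 5. Continuity argument.** The function $A$ is nondecreasing, and $A(0)=0$. A majorant of $\bar e$ on $[0,t_0]$ extends to $[0,t_1]$ if we add $|u_\theta|1_{(t_0,t_1]}$ to $b$. Since also $e\in L^\infty_{t,x}L^2_\xi$, the function $A$ is continuous.

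Because $\delta\le(\delta^2\Lambda)^{1/2}$, the hypothesis of the theorem with $C_R$ large ensures
$$\delta+(2C_R^*\delta)^2\Lambda\le1/C_R^* .$$
By (4.11), $A\le2C_R^*\delta$ then implies $A\le C_R^*\delta$. Therefore $A(T)\le C_R^*\delta$. This proves (4.2), and (4.8) gives (4.1).

**Step 6. The logarithmic improvement.** Take $t_0=T$. By Lemma 2.4 and Step 3, $\|e\|_{L^2_tL^6_xL^{6/5}_\xi}\le C_R$. By (4.1) and (4.7), $\|e\|_{L^2_tL^6_xL^2_\xi}\le C_RN$. So (2.2) and (4.2) give
$$\|\mathcal G_1(|e|,|e|)\|_{L^1_tL^2_{x,\xi}}\le C_R\delta,\qquad\|\mathcal G_0(|e|,|e|)\|_{L^1_tL^2_{x,\xi}}\le C_R\delta N .$$
For a power law, Hölder's inequality gives $|\Gamma^+(e,e)|\le C\,\mathcal G_1(|e|,|e|)^\gamma\,\mathcal G_0(|e|,|e|)^{1-\gamma}$. Hence $\|W\|_{L^2}\le C_R\delta N^{1-\gamma}$. Also $\|\Psi_T\|_{L^2}\le C_R\delta$, by (4.2) and (4.4).

Now use the smaller set $B=\{V>1+\frac\gamma2\log N\}$. It satisfies $\sup m\le C_R(\delta/\log N)^3$ and $|B|\le C_R\delta^6$. By (4.6) and Lemma 2.3,
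$$\begin{aligned}\mathcal E&\le CN^{\gamma/2}\|\Psi_T+W\|_{L^2}+C\|u\|_{L^\infty}|B|^{1/2}+C(\sup m)^{2/3}\Lambda\\&\le C_R\Big(\delta N^{1-\gamma/2}+\delta^3+\frac{\delta^2\Lambda}{\log^2N}\Big).\end{aligned}$$
Since $\gamma>0$, this proves (4.3). ∎

**Corollary 4.2.** *Assume the hypotheses of Theorem 3.1 with $2/3<s\le2$. Suppose also that $f\ge0$ and $|u|\le C\exp(-c|\xi|^2)$ for some $c>0$. Take $R=\log(1/\lambda)$. For small $\lambda$, every network with $\mathcal E_G\le\inf_\theta\mathcal E_G+\lambda$ satisfies*
$$\mathcal E\le C|\log\lambda|^k\big(\lambda^{s/4}+\lambda^{(3s-2)/4}\big).$$

*Proof.* Here (1.3) holds and $\tau_R\le\lambda$. Theorem 3.1 gives $\delta\le C_R\lambda^{s/4}$ and $\Lambda\le C_R\lambda^{(s-2)/4}$. Apply (4.1). ∎

The same bound on $\mathcal E_G$, inserted into (1.4), gives a divergent right side for every $s<2$.

## 5. Sharpness of the Total Error Estimates

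In this section $R$ is fixed, and all constants may depend on it.

**Theorem 5.1.** *Let $q$ be a power law and let $u=0$. Put $n=2$ if $\gamma>0$, and $n=3$ if $\gamma=0$. There is $c>0$ such that, for all $0<\delta_0\le1$ and $\Lambda_0\ge2$, some tanh network satisfies*
$$\delta\le\delta_0,\qquad1+\|u_\theta\|_{L^2_tH^2_{x,\xi}}\le\Lambda_0,\qquad\mathcal E\ge c\min\Big\{1,\frac{\delta_0N}{\log^nN}\Big\},$$
*where $N=2+\delta_0\Lambda_0$.*

Thus (4.3) is optimal. Moreover, a bound $\Lambda\le\delta^{-2}\log^n(1/\delta)$ does not ensure convergence. The lower bounds in the table of Section 1.3 follow by taking $\delta_0$ and $\Lambda_0$ to be small multiples of $\varepsilon$ and $\varepsilon\lambda^{-1/2}$.

*Proof.* **Step 1. Reductions.** By decreasing $\delta_0$, we may assume that $\eta:=\delta_0N/\log^nN\le1$. By $C^2$ density [15], it suffices to construct a smooth function in place of a network.

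If $N$ is bounded, a fixed bump function multiplied by $c\delta_0$ works. We therefore take $N$ large. It is enough to obtain the bounds $C\delta_0$ and $C\Lambda_0$, because dividing both parameters by a fixed constant changes $\eta$ only by a bounded factor.

Choose $\kappa$ so that $\alpha(t)=\delta_0\exp(\kappa t)$ has $L^2(0,T)$ norm $\eta$. Then
$$\kappa\asymp\log N,\qquad\alpha\le C\sqrt{\log N},\qquad\delta_0\le N^{-1}\log^nN .$$

**Step 2. Negative tubes.** Let $r_0=1/(4+4T)$. Fix a nonzero smooth $\psi\ge0$ supported in $\{r_0/2\le|\xi|\le r_0\}\subset Q_R$. Fix also a smooth $\varphi:\mathbb R^3\to[0,1]$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. Set
$$a=\frac{\kappa+\nu(0)}{\nu[\psi](0)}\asymp\log N,\qquad\ell=\frac{\delta_0}{a},\qquad p=-a\,\psi(\xi)\,\varphi\Big(\frac{x\times\xi}{\ell}\Big)\varphi(x-t\xi).$$
Then $Dp=0$, the function $p$ vanishes near the faces of the box, and $p=-a\psi$ for $|x|\le\ell$.

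At each time, the support of $p$ has measure $O(\ell^2)$. Its section at $x$ has measure at most $C\min\{1,\ell^2/|x|^2\}$. With Lemma 2.1, this gives, uniformly in $t$,
$$\|p\|_{L^2}\le Ca\ell,\qquad\|p\|_{H^2_{x,\xi}}\le Ca/\ell,\qquad\|\Gamma(p,p)\|_{L^2}\le Ca^2\ell^{3/2}.\tag{5.1}$$

**Step 3. The profile of the core.** Let $L=C\log^{(n-2)/2}N$ and $w=\ell/L$. We construct a smooth $\phi(t,y,\zeta)$, supported in $|y|,|\zeta|\le L$, such that uniformly in $t$
$$\|\phi\|_{L^2}\ge c,\qquad\|\phi\|_{H^2}+\|\phi\|_{L^2_yL^1_\zeta}\le C,$$
$$\|(\partial_t+\zeta\cdot\nabla_y)\phi-w^\gamma\alpha\,Q(\phi,\phi)\|_{L^2}\le C/N.\tag{5.2}$$

If $\gamma>0$, then $w^\gamma\alpha\le N^{-\gamma/2}$ for large $N$. Start from $\phi_0=\varphi(y-t\zeta)\varphi(\zeta)$. Keeping the same initial value, solve successively
$$(\partial_t+\zeta\cdot\nabla_y)\phi_{j+1}=w^\gamma\alpha\,Q(\phi_j,\phi_j).$$
The operator $Q$ commutes with velocity translations, so it obeys the Leibniz rule. It enlarges the radius of the velocity support by at most a factor $\sqrt2$. By induction, $\phi_j$ is smooth and supported in a ball depending only on $j$ and $T$, and
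$$\|\phi_j-\phi_{j-1}\|_{C^2_{y,\zeta}}\le C_jN^{-j\gamma/2}.$$
We take $\phi=\phi_j$ for a fixed $j\ge2/\gamma$.

If $\gamma=0$, let $\phi_\infty=\exp(-|y-t\zeta|^2-|\zeta|^2)$. This is a Maxwellian in $\zeta$, so $Q(\phi_\infty,\phi_\infty)=0$. With $L_0^2=4\log N$, take
$$\phi=\phi_\infty\,\varphi\big((y-t\zeta)/L_0\big)\,\varphi(\zeta/L_0).$$
This function solves the free transport equation, and $|\phi-\phi_\infty|\le N^{-2}\phi_\infty^{1/2}$. By (2.2), $\|Q(\phi,\phi)\|_{L^2}\le CN^{-2}$, which gives (5.2).

Now define
$$z=M^{-1/2}w^{-3}\alpha(t)\,\phi(t,x/w,\xi/w).$$
It is supported in $|x|,|\xi|\le\ell$. Scaling gives $\|z(0)\|_{L^2}\le C\delta_0$ and
$$\|z\|_{L^2(\Omega)}\asymp\eta,\qquad\|z\|_{L^2_tH^2_{x,\xi}}\le C\eta w^{-2},\qquad\|z\|_{L^2_{t,x}L^1_\xi}\le C\eta w^{3/2}.$$
Since $\Gamma(z,z)=M^{-1/2}Q(\sqrt Mz,\sqrt Mz)$, estimate (5.2) becomes
$$\|Dz-\kappa z-\Gamma(z,z)\|_{L^2(\Omega)}\le C\eta/N .$$

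**Step 4. Estimation of the loss of $p+z$.** On the support of $z$ we have $\nu[p]=-a\nu[\psi]$. The PDE residual of $p+z$ is therefore
$$\begin{aligned}&\big[Dz-\kappa z-\Gamma(z,z)\big]+\big[(\kappa+\nu-a\nu[\psi])z\big]+\big[\nu p-Kp\big]\\&\qquad-\big[\Gamma(p,p)\big]+\big[p\,\nu[z]-2\Gamma^+(p,z)-Kz\big].\end{aligned}$$
The coefficient $\kappa+\nu-a\nu[\psi]$ vanishes at $\xi=0$ and has Lipschitz constant $O(a)$ near $0$. Use Step 3, (5.1), Lemma 2.1, and (4.4) with $\mathcal L=K$. The five brackets have $L^2(\Omega)$ norms bounded, respectively, by constants times
$$\eta/N,\qquad a\ell\eta,\qquad a\ell,\qquad a^2\ell^{3/2},\qquad a\eta w^{3/2}.$$
Each is $O(\delta_0)$, because $a\ell=\delta_0$, $\eta\le1$, and $a^2\ell\le1$ for large $N$.

The initial residual is $O(\delta_0)$, while the boundary residual and the tail vanish. Since $w^{-2}\le C\delta_0^{-2}\log^nN$,
$$\|p+z\|_{L^2_tH^2_{x,\xi}}\le C(a/\ell+\eta w^{-2})\le CN/\delta_0\le C\Lambda_0 .$$
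Finally, $p$ and $z$ have disjoint velocity supports, so $\|p+z\|_{L^2(\Omega)}\ge c\eta$. ∎

## 6. Conclusion

The total error of a penalized Boltzmann PINN is governed by $\delta+\delta^2\Lambda$. It is linear in the residual when $\Lambda=O(\delta^{-1})$, and it tends to zero when $\Lambda=o(\delta^{-2})$. Neither exponent can be increased. For hard potentials and bounded solutions, the worst-case error is determined up to a constant when $\delta^2\Lambda$ is small.

We have not determined the exact logarithm for $\gamma=0$, the behavior in the window $1\lesssim\delta^2\Lambda\ll\log^n(1/\delta)$, or the best power of $R$ in $C_R$. All estimates concern the continuous loss; quadrature and optimization errors require a separate analysis.
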